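# How Many Clusters Does a Clustered SVM Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustered support vector machine (CSVM) partitions the data without looking at the labels and fits a linear classifier in each cluster. We determine how many clusters it needs, in the worst case and at fixed accuracy, to match a radial kernel classifier of norm $B$. For every distribution on $\mathbb R^d$ we construct a single partition into $k$ convex cells with the following property. Outside a fixed set of probability $(\log k)^{-2}$, every unit-norm function of every Gaussian kernel, or mixture of Gaussian kernels, is within $O(1/\log k)$ of a cellwise affine function in $L^2$. The constant is absolute, so $e^{O(B)}$ clusters suffice. We show that $e^{\Omega(B)}$ are necessary for label-free cells of any shape and, on unnormalized data, for convex cells fitted to the labels. With local polynomials of fixed degree $p$, the optimal label-free rate is $(\log k)^{-(p+1)/2}$. K-means misses the optimal rate for linear pieces. On unit-norm data at a fixed Gaussian bandwidth, globally optimal K-means needs $e^{\Theta(B^2)}$ clusters, while random cones need only $e^{O(B)}$.

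## 1 Introduction

Linear classifiers are cheap, and kernel classifiers can follow a curved decision boundary. Gu and Han [8] proposed CSVM to obtain both advantages. It runs K-means, trains one linear SVM per cluster, and ties the local weight vectors to a global one. In their experiments it came close to a tuned Gaussian kernel SVM.

Their theory concerns estimation error, and it leaves two questions open. How many clusters are needed to match the kernel machine? Is K-means the right way to choose them? The usual argument for local linear models needs cells of small diameter. In general this takes $e^{\Omega(d)}$ cells, so it says little in high dimension.

In this paper, we answer both questions with bounds that do not involve the dimension. Our main result, Theorem 4, shows that every distribution has one partition on which all functions of all Gaussian kernels are nearly affine, outside a small set. The partition depends on neither the labels nor the bandwidth. It also serves the Laplace, Matérn and rational quadratic kernels. The distribution needs no density, moment or manifold assumption.

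The table gives the worst-case number of clusters needed for the classification error to come within a fixed small constant of the hinge risk of a kernel classifier of norm $B$.

| Clusters | Data and kernel | Number needed |
|---|---|---|
| Best label-free, any shape | any data, any Gaussian mixture kernel | $e^{\Theta(B)}$ |
| Best convex, fitted to the labels | any data, any Gaussian mixture kernel | $e^{\Theta(B)}$ |
| Random cones | unit norm, fixed Gaussian kernel | $e^{\Theta(B)}$ |
| Optimal K-means, number of clusters tuned | unit norm, fixed Gaussian kernel | $e^{\Theta(B^2)}$ |

The K-means upper bound is already achieved by a constant in each cluster. In the worst case, therefore, K-means gains nothing in rate from fitting local linear models.

Section 2 discusses earlier work. Section 3 describes the clustering and states the approximation and generalization bounds. Section 4 gives the lower bounds and the analysis of K-means, and Section 5 concludes. The theorems are proved in the appendix.

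## 2 Related Work

Three lines of work are close to ours.

The first approximates smooth functions on small cells. It goes back to Birman and Solomyak [2], and includes local coordinate coding [22], locally linear SVMs [13] and localized kernel SVMs [15, 10]. The guarantees in this line depend on the ambient or intrinsic dimension.

The second gives dimension-free partitions. Randomly projecting a kernel feature space [1] and then imposing a grid uses $e^{\tilde O(B^2)}$ cells. Boedihardjo, Strohmer and Vershynin [3] and Jain, Sah and Sawhney [11] study the covariance lost by averaging over $k$ cells. The optimal bound is $O((\log k)^{-1/2})$ in Frobenius norm [11]. Applied to kernel features, it bounds the squared error of cellwise constants. We know of no published dimension-free bound in which linear pieces improve on $e^{\tilde O(B^2)}$.

The third studies gated models and polytopes, such as mixtures of linear SVMs [7]. Boix-Adsera [4] proves a lower bound for sparse mixtures of experts from the fact that a large cell cannot lie near a small subspace. Theorem 7 uses this principle in a tensor space. De, Nadimpalli and Servedio [5], building on Nazarov [17], approximate balls by random polytopes. We estimate distances in the same way.

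We also borrow several other ideas. Random argmax cells appear in maxout features [16], and sampled Voronoi centers appear in [9]. Cancelling real Gaussian noise with imaginary noise is a device of Stefanski [20]. Our K-means upper bound uses an energy increment as in [6].

## 3 Clustered SVM with Random Cones

This section introduces the clustering and states its guarantees. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space $\mathcal H_K$. The product $a\cdot v$ is bilinear, even for complex vectors. Logarithms are natural unless marked. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on their subscripts. For a predictor $h$, let $\mathrm{err}(h)=\Pr(\operatorname{sign}h(x)\ne y)$ and $\mathrm{hinge}(h)=\mathbb E(1-yh(x))_+$.

### 3.1 The Proposed Model

**Definition 1.** Let $K_\gamma(x,z)=e^{-\gamma\|x-z\|^2}$. A *radial kernel* is a mixture $K=\int K_\gamma\,d\nu(\gamma)$, where $\nu$ is a probability measure on $[0,\infty)$. A *kernel classifier of norm $B$* is a function $f+b$ with $\|f\|_K\le B$ and $b\in\mathbb R$.

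By Schoenberg's theorem [18], these are all the continuous kernels with unit diagonal that depend only on $\|x-z\|$ and are positive definite in every dimension.

**Definition 2.** A *clustered function of degree $p$* on a measurable partition $\{C_1,\dots,C_k\}$ is $h(x)=\sum_l q_l(x)\mathbf 1(x\in C_l)$, where each $q_l$ is a polynomial of degree at most $p$. For $p=1$ we call it a *clustered affine function*.

**Definition 3.** Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I_d)$. The *random cones* around a center $c$ assign $x$ to the index $J(x)=\arg\max_l g_l\cdot(x-c)$. Ties go to the least index. We define $\mu$ by $\Pr(\mathcal N(0,1)>\mu)=1/N$, so that $\mu^2\sim2\log N$.

For unit-norm data, the normalization used in [8], we replace K-means by $k$ random cones around the origin. We keep the CSVM objective. With $\bar x=(x,1)$, it is

$$
\min_{w,w_1,\dots,w_k}\ \frac\lambda2\|w\|^2+\frac12\sum_{l=1}^k\|w_l-w\|^2+C\sum_{i=1}^n\bigl(1-y_i\,w_{J(x_i)}\cdot\bar x_i\bigr)_+ . \tag{1}
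$$

For general data, we form the Voronoi cells of a few sampled centers, draw random cones around each center, and cut the cones into slabs.

### 3.2 Relation to Local Coordinate Coding

Like local coordinate coding, our analysis expands $f$ around anchor points. Our anchors, however, need not be near the data. For unit-norm data, the anchor of cone $l$ is the complex point $\zeta_l=(g_l+\mathrm ig_l')/\mu$, where $g'_l$ is another Gaussian vector.

To see why this helps, take $f(x)=x\cdot Ax$ with $A$ symmetric. Its tangent plane at $\zeta$ has error $V\cdot AV$, where $V=\zeta-x$. For the cone containing $x$, the displacement $V$ resembles $(g+\mathrm ig')/\mu$ with independent Gaussians $g,g'$. That vector has length about $\sqrt{2d}/\mu$, yet it satisfies $\mathbb E|V\cdot AV|^2=8\|A\|_F^2/\mu^4$. The real and imaginary parts cancel the trace term, and the kernel norm controls the Frobenius norm.

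### 3.3 Approximation Error Bound

**Theorem 4.** *For every integer $p\ge0$ there is a constant $A_p$ with the following property. Let $P$ be any probability distribution on $\mathbb R^d$, and let $k\ge2$. There are a partition of $\mathbb R^d$ into at most $k$ convex cells and a set $\mathcal O$ with $P(\mathcal O)\le(\log k)^{-(p+1)}$ such that, for every radial kernel $K$ and every $f\in\mathcal H_K$, some clustered function $h$ of degree $p$ satisfies*

$$
\int_{\mathbb R^d\setminus\mathcal O}(f-h)^2\,dP\le\frac{A_p\|f\|_K^2}{(\log k)^{p+1}} .
$$

If convexity is not required, we can make $\mathcal O$ one more cell and put $h=0$ there. Since $|f|\le\|f\|_K$, the bound then holds on all of $\mathbb R^d$ with constant $A_p+1$.

The hinge loss is 1-Lipschitz and dominates the classification error, which gives the following.

**Corollary 5.** *Take the partition of Theorem 4 with $p=1$. For any labels and any radial kernel classifier $f+b$ of norm $B$, some clustered affine function satisfies*

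$$
\mathrm{err}(h)\le\mathrm{hinge}(f+b)+\frac{\sqrt{A_1}\,B}{\log k}+\frac1{(\log k)^2}.
$$

### 3.4 Generalization Error Bound

For unit-norm data, the classifier trained by (1) attains this rate, up to an estimation term.

**Theorem 6.** *Fix $\gamma,B>0$ and $k\ge2$. Draw $n$ independent examples from any distribution with $\|x\|=1$. Let $\hat h$ solve (1) on $k$ random cones around the origin, with $\lambda=1$ and $C=B\sqrt{k/(n\log k)}$. Whenever $\|f\|_{K_\gamma}\le B$ and $|b|\le B$,*

$$
\mathbb E\,\mathrm{hinge}(\hat h)\le\mathrm{hinge}(f+b)+O_\gamma\!\left(\frac B{\log k}+B\sqrt{\frac k{n\log k}}\right),
$$

*where the expectation is over the sample and the cones.*

Taking $k=\lceil\sqrt n\,\rceil$ gives excess risk $O_\gamma(B/\log n)$ in every dimension. The proof also supports the global regularizer of [8]. The local weights that imitate $f$ stay within $O_\gamma(B/\sqrt{\log k})$, in root mean square, of one common vector.

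## 4 Lower Bounds on Synthetic Datasets

We now give distributions on which these rates cannot be improved. Throughout this section the kernel is $K_\gamma$ for a fixed $\gamma>0$, and $k\ge2$.

### 4.1 Clusters Chosen without Labels

**Theorem 7.** *For every $p\ge0$ there are a distribution $P$ on a unit sphere of dimension $O_p(\log k)$ and finitely many functions of kernel norm at most one with the following property. For every partition into $k$ cells, their squared $L^2(P)$ distances from the clustered functions of degree $p$ have average $\gtrsim_{p,\gamma}(\log k)^{-(p+1)}$.*

A classifier needs only the correct sign, so classification requires a separate argument.

**Theorem 8.** *There are a distribution on a unit sphere of dimension $O(\log k)$ and finitely many labelings with the following properties. Each labeling has a kernel classifier of norm $O_\gamma(\log k)$ and hinge risk at most $0.01$. For every partition into $k$ cells, the least error of a clustered affine function, averaged over the labelings, is at least $1/8$.*

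Both statements are averages, so they also apply to random partitions. This covers any clustering computed from an unlabeled sample.

### 4.2 Convex Clusters Fitted to the Labels

Voronoi partitions, oblique trees and hard linear gates all have convex cells. On unnormalized data, fitting these cells to the labels does not improve the worst-case rate.

**Theorem 9.** *There is a labeled distribution in a unit ball of dimension $O(\log k)$ on which a kernel classifier of norm $O_\gamma(\log k)$ has zero hinge risk, while every clustered affine function on every partition into $k$ convex cells has error at least $0.4$.*

### 4.3 Study on K-means

An *optimal $k'$-means partition* minimizes $\mathbb E\|x-\mathbb E[x\mid J]\|^2$ over partitions into at most $k'$ cells, where $J$ is the cell of $x$.

**Theorem 10.**

*(a) For every distribution $P$ on a unit sphere there is a $k'\le k$ with the following property. On every optimal $k'$-means partition, every $f\in\mathcal H_{K_\gamma}$ is within $O_\gamma(\|f\|_{K_\gamma}/\sqrt{\log k})$ of a cellwise constant function in $L^1(P)$.*

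*(b) There is a finite dataset on a unit sphere of dimension $O(\log^3k)$ on which a kernel classifier of norm $O_\gamma(\sqrt{\log k})$, with no offset, has zero hinge risk. For every $k'\le k$ and every optimal $k'$-means partition of this dataset, every clustered affine function has training error at least $1/6$.*

On the dataset in (b), $e^{O_\gamma(\sqrt{\log k})}=k^{o(1)}$ random cones suffice for expected error $0.01$, by Theorem 6. The gap between K-means and a clustering that ignores the data is thus superpolynomial.

## 5 Conclusions and Future Work

We have shown that $e^{\Theta(B)}$ label-free clusters are necessary and sufficient, in the worst case and at fixed accuracy, for local linear classifiers to match a radial kernel classifier of norm $B$. One partition serves all such kernels. On unit-norm data at a fixed bandwidth, optimal K-means needs $e^{\Theta(B^2)}$ clusters.

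These results are asymptotic and our constants are large. They do not explain why a handful of clusters works on particular benchmarks. Theorem 9 uses both unnormalized data and the offset $b$. Theorem 10 concerns global optima, and it would be useful to know the rate for Lloyd's algorithm from a random start.

## References

[1] M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

[2] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

[3] M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data. *Found. Comput. Math.*, 24, 2024.

[4] E. Boix-Adsera. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.

[5] A. De, S. Nadimpalli, and R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.

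[6] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[7] Z. Fu, A. Robles-Kelly, and J. Zhou. Mixing linear SVMs for nonlinear classification. *IEEE Trans. Neural Networks*, 21, 2010.

[8] Q. Gu and J. Han. Clustered support vector machines. In *AISTATS*, 2013.

[9] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. arXiv:2010.00636, 2020.

[10] T. Hamm and I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. arXiv:2107.07750, 2021.

[11] V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773, 2022.

[12] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[13] L. Ladicky and P. Torr. Locally linear support vector machines. In *ICML*, 2011.

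[14] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *JMLR*, 17, 2016.

[16] Y. Mroueh, S. Rennie, and V. Goel. Random maxout features. arXiv:1506.03705, 2015.

[17] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

[18] I. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.*, 39, 1938.

[19] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[20] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

[21] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52, 2006.

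[22] K. Yu, T. Zhang, and Y. Gong. Nonlinear learning using local coordinate coding. In *NIPS*, 2009.

## A Three Lemmas

Multiplying the data by $\sqrt{2\gamma}$ reduces any positive bandwidth parameter to $\gamma=1/2$, which we assume in this section. We write $\|f\|$ for the kernel norm.

Let $W=(g+\mathrm ig')/\sqrt2$ be a standard complex Gaussian vector. Let $\mathcal F$ be the Hilbert space of entire functions $G(v)=\sum_\alpha c_\alpha v^\alpha$ with

$$
\|G\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2=\mathbb E|G(W)|^2<\infty .
$$

By Cauchy–Schwarz,

$$
|G(v)|^2\le e^{\|v\|^2}\|G\|^2. \tag{2}
$$

For $x\in\mathbb R^d$, define $F_x$ by $f(x+v)=e^{-\|v\|^2/2}F_x(v)$ for real $v$. By [21] and translation invariance, $f\mapsto F_x$ is a unitary map from the complexified space $\mathcal H_{K_{1/2}}$ onto $\mathcal F$. The definition and analytic continuation give

$$
F_{x+a}(v)=F_x(a+v)\,e^{-a\cdot v-\|a\|^2/2},\qquad a\in\mathbb R^d,\ v\in\mathbb C^d. \tag{3}
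$$

Define the local energy $\Psi(x)=\mathbb E|F_x(W/\sqrt3)|^2$. It satisfies $f(x)^2\le\Psi(x)\le\|f\|^2$. Our first lemma says that little of this energy lies where the data are sparse.

**Lemma 11.** *For $j\ge1$, let $U_j$ be the set of points $x$ whose closed ball of radius $2\sqrt j$ has $P$-mass at most $e^{-j}$. Then $\int_{U_j}\Psi\,dP\le2e^{-j}\|f\|^2$.*

*Proof.* Define $S_xf=F_x(\cdot/\sqrt3)$, so that $\Psi(x)=\|S_xf\|^2$. Real dilation is self-adjoint on $\mathcal F$, so (3) gives

$$
(S_{x+a}S_x^*G)(v)=G\bigl(a/\sqrt3+v/3\bigr)\,e^{-a\cdot v/\sqrt3-\|a\|^2/2}.
$$

Complete the square in the density of $W$, which is proportional to $e^{-\|w\|^2}$. This yields

$$
\|S_{x+a}S_x^*G\|^2=e^{-2\|a\|^2/3}\,\mathbb E|G(a'+W/3)|^2,\qquad a'=\frac{2a}{3\sqrt3}.
$$

Apply (2) to $v\mapsto G(W/3+\sqrt8\,v/3)$ at $v=3a'/\sqrt8$, and average over $W$. The last expectation is then at most $e^{\|a\|^2/6}\|G\|^2$. Hence $\|S_xS_z^*\|\le e^{-\|x-z\|^2/4}$.

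Let $S$ map $f$ to $(S_xf)_{x\in U_j}\in L^2(U_j,P;\mathcal F)$. The operator $SS^*$ has kernel $S_xS_z^*$. Schur's test gives

$$
\|S\|^2\le\sup_{x\in U_j}\int e^{-\|x-z\|^2/4}\,dP(z)\le2e^{-j}.\qquad\square
$$

**Lemma 12.** *Let $m$ be the maximum of $N\ge3$ independent standard Gaussians. For $t\ge0$,*

$$
\Pr(|m-\mu|>t)\le2e^{-(\mu t+t^2)/8}.
$$

*Proof.* The Gaussian tail $\bar\Phi$ satisfies $\bar\Phi(s+t)\le e^{-st-t^2/2}\bar\Phi(s)$ for $s,t\ge0$. A union bound gives $\Pr(m>\mu+t)\le e^{-\mu t-t^2/2}$.

For $t\le\mu$, the same inequality gives $N\bar\Phi(\mu-t)\ge e^{\mu t/2}$. Thus $\Pr(m<\mu-t)\le\exp(-e^{\mu t/2})\le e^{-\mu t/2}$. For $t>\mu$,

$$
\Pr(m<\mu-t)=\bar\Phi(t-\mu)^N\le\Pr(m<0)\,e^{-(t-\mu)^2/2}\le e^{-\mu^2/2-(t-\mu)^2/2}\le e^{-t^2/4}.
$$

In its range, each bound is at most $e^{-(\mu t+t^2)/8}$. $\square$

We now define the local polynomials, taking the center to be $0$. Draw additional independent Gaussians $g'_1,\dots,g'_N$. Given a cone $l$ and a number $\rho\ge0$, put $\zeta=\rho(g_l+\mathrm ig'_l)/\mu$ and

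$$
\Lambda(t)=F_0\bigl(\zeta+t(x-\zeta)\bigr)\exp\Bigl(-\frac{\rho^2+t^2(\|x\|^2-\rho^2)}2\Bigr)=\sum_{j\ge0}\Lambda_j(x)\,t^j .
$$

This function is entire in $t$, and $\Lambda(1)=f(x)$. Each $\Lambda_j$ is a polynomial in $x$ of degree at most $j$. Set $q_{l,\rho}=\operatorname{Re}\sum_{j\le p}\Lambda_j$.

**Lemma 13.** *Fix $x\ne0$. Let $R=\max(1,\|x\|)$, $J=J(x)$ and $m=g_J\cdot x/\|x\|$. Suppose that $\mu\ge2000R^2$. Let $\rho$ be a function of $m$, and let $\mathcal E$ be the event that $\rho\ge0$ and*

$$
\bigl|\rho-\|x\|\bigr|\le R\min\Bigl\{1,\frac{1+\mu|m-\mu|}{\mu^2}\Bigr\}.
$$

*Then*

$$
\mathbb E\bigl[(q_{J,\rho}(x)-f(x))^2\mathbf 1_{\mathcal E}\bigr]\lesssim_p(R^2/\mu)^{2p+2}\,\Psi(x).
$$

*Proof.* Let $e=x/\|x\|$. The index $J$ depends only on the numbers $g_l\cdot e$. Therefore

$$
g_J+\mathrm ig'_J=(m+\mathrm iZ)e+\sqrt2\,W^\perp,
$$

where $Z$ is a standard real Gaussian, $W^\perp$ is a standard complex Gaussian on $e^\perp$, and $m,Z,W^\perp$ are independent. Put

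$$
\Xi=1+\mu|m-\mu|+(m-\mu)^2+Z^2 .
$$

Lemma 12 gives $\mathbb Ee^{\Xi/50}\lesssim1$.

Write $\zeta-x=\eta e+\sqrt2\rho W^\perp/\mu$, where $\eta=\rho(m-\mu+\mathrm iZ)/\mu+\rho-\|x\|$. Let $\delta=\|x\|^2-\rho^2$. On $\mathcal E$,

$$
\rho\le2R,\qquad|\eta|\le\frac R\mu\bigl(3|m-\mu|+2|Z|+1\bigr)\le\frac{4R\sqrt\Xi}\mu,\qquad|\delta|\le\frac{3R^2\Xi}{\mu^2}.
$$

Set $c_0=10^{-3}$ and $\tau=c_0\mu/R^2\ge2$. For complex $t$ with $|t|=\tau$, let $u=1-t$ and $\sigma=\sqrt2u\rho/\mu$. By (3),

$$
\Lambda(t)=F_x(u\eta e+\sigma W^\perp)\exp\bigl(u\eta\|x\|+(1-t^2)\delta/2\bigr).
$$

Since $|u|\le2\tau$, on $\mathcal E$ we have

$$
|u\eta|R\le8c_0\sqrt\Xi,\qquad|(1-t^2)\delta/2|\le3c_0^2\Xi,\qquad|\sigma|\le4\sqrt2c_0\le1/\sqrt3 .
$$

Condition on $m$ and $Z$. Monomials in the coordinates of $W^\perp$ are orthogonal, so replacing $\sigma$ by $1/\sqrt3$ can only increase the second moment. Applying (2) in the single variable along $e$ then gives

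$$
\mathbb E_{W^\perp}|F_x(u\eta e+\sigma W^\perp)|^2\le e^{3|u\eta|^2}\Psi(x).
$$

Consequently,

$$
\mathbb E\bigl[|\Lambda(t)|^2\mathbf 1_{\mathcal E}\bigr]\le\Psi(x)\,\mathbb Ee^{(198c_0^2+16c_0)\Xi}\lesssim\Psi(x).
$$

Averaging over the circle $|t|=\tau$ gives $\sum_j\tau^{2j}\mathbb E[|\Lambda_j|^2\mathbf 1_{\mathcal E}]\lesssim\Psi(x)$. Finally, by Cauchy–Schwarz,

$$
(q_{J,\rho}(x)-f(x))^2\le\Bigl|\sum_{j>p}\Lambda_j\Bigr|^2\le\frac43\tau^{-2p-2}\sum_j\tau^{2j}|\Lambda_j|^2.\qquad\square
$$

## B Proofs for Section 3

### B.1 Proof of Theorem 4

If $k$ is below a threshold depending on $p$, take one cell, $\mathcal O=\emptyset$ and $h=0$. We may therefore assume that $k$ is large. Put

$$
\varepsilon^2=(\log k)^{-(p+1)},\qquad N=\lfloor\sqrt k\rfloor,\qquad L=\lceil\varepsilon^{-8}\rceil,\qquad j_0=\lfloor\log\varepsilon^{-2}\rfloor .
$$

Then $\mu^2\asymp\log k$.

**Step 1: finitely many bandwidths suffice.** Given a partition and a set $\mathcal O$, consider the closed subspace of functions in $L^2(P)$ that agree off $\mathcal O$ with a clustered function of degree $p$. Let $Q$ project onto its orthogonal complement. Let $\iota_K:\mathcal H_K\to L^2(P)$ be the inclusion, so that $\mathcal T_K=\iota_K\iota_K^*$ is the integral operator of $K$. We must bound

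$$
\mathcal R(K)=\sup_{\|f\|_K\le1}\|Q\iota_Kf\|^2=\|\iota_K^*Q\iota_K\|=\|Q\mathcal T_KQ\|.
$$

The last expression is convex in $K$ and vanishes for the constant kernel $K_0$. It is therefore enough to treat $K_\gamma$ with $\gamma>0$. The same expression is 1-Lipschitz in the $L^2(P\otimes P)$ norm of $K$.

Let $a(\gamma)=\iint K_\gamma\,dP\,dP\in[0,1]$. Since $K_\gamma$ is monotone in $\gamma$ with values in $[0,1]$,

$$
\|K_\gamma-K_{\gamma'}\|^2_{L^2(P\otimes P)}\le|a(\gamma)-a(\gamma')|.
$$

Cut $[0,1]$ into intervals of length at most $\varepsilon^4$. For each interval that meets the range of $a$, choose one $\gamma$ with $a(\gamma)$ in it. This gives a set $\Gamma$, depending only on $P$ and $\varepsilon$, with $|\Gamma|\le2\varepsilon^{-4}$ and

$$
\sup_K\mathcal R(K)\le\max_{\gamma\in\Gamma}\mathcal R(K_\gamma)+\varepsilon^2. \tag{4}
$$

**Step 2: the centers.** Sample $L$ centers independently from $P$. Let $c(x)$ be the nearest center, with ties broken by index, and let $r(x)=\|x-c(x)\|$. Let $\mathcal O_0$ be the set of $x$ whose open ball of radius $r(x)$ has mass greater than $\varepsilon^2$.

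If $x\in\mathcal O_0$, every center misses the smallest closed ball around $x$ of mass at least $\varepsilon^2$. This has probability at most $(1-\varepsilon^2)^L\le\varepsilon^2/2$. Fix centers for which $P(\mathcal O_0)\le\varepsilon^2/2$.

**Step 3: the partition.** Choose a direction $e$ such that independent $x,x'\sim P$ satisfy $\Pr(x\ne x',\ e\cdot x=e\cdot x')=0$. Almost every direction has this property. Cut space at the $L$-quantiles of $e\cdot x$. This gives at most $L$ open *blocks*, each of mass at most $1/L$, and fewer than $L$ hyperplanes. The mass on each hyperplane sits at a single point. We make each hyperplane a cell, on which a constant approximates any $f$ exactly.

In each block, independently, draw $N$ Gaussian directions. Split the block by the nearest center $c(x)$ and then by the cone $J(x)$ around that center. On each resulting piece the function

$$
\hat r(x)=g_{J(x)}\cdot(x-c(x))/\mu
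$$

is affine. Cut its range into left-closed intervals at the values $j/(\mu^2\sqrt{2\gamma})$, for $\gamma\in\Gamma$ and integers $0\le j\le3\mu^2\sqrt{j_0}+1$.

Every cell is an intersection of open or closed halfspaces, and so is convex. The number of cells is at most $N(\log k)^{O_p(1)}\le k$.

Let $\mathcal O_1$ consist of the points in the blocks with $|\hat r(x)-r(x)|>r(x)/2$, and put $\mathcal O=\mathcal O_0\cup\mathcal O_1$. When $r(x)>0$ we have $\hat r(x)=r(x)m/\mu$, with $m$ as in Lemma 12. Hence

$$
\mathbb EP(\mathcal O_1)\le2e^{-\mu^2/16}\le\varepsilon^2/6. \tag{5}
$$

**Step 4: one function.** Fix $\gamma\in\Gamma$ and $f\in\mathcal H_{K_\gamma}$, and rescale so that $\gamma=1/2$. Let $\rho(x)=\mu^{-2}\lfloor\mu^2\hat r(x)\rfloor$. On each cell in a block, either $\rho$ is a constant in $[0,3\sqrt{j_0}]$, or it lies outside this interval throughout. In the first case let $h=q_{J,\rho}$, built around the center of the cell. In the second case let $h=0$.

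Consider $x\notin\mathcal O$, and let $R=\max(1,r(x))$. If $r(x)=0$, then $h(x)=f(x)$. Otherwise the event $\mathcal E$ of Lemma 13 holds, because

$$
|\rho-r|\le r|m-\mu|/\mu+\mu^{-2}\qquad\text{and}\qquad|m-\mu|\le\mu/2 .
$$

If the polynomial is used, then $r(x)\le8\sqrt{j_0}$, so $\mu\ge2000R^2$ for large $k$. If zero is used, then $r(x)>2\sqrt{j_0}$, and the squared error is at most $\Psi(x)$. Thus, for $x\notin\mathcal O_0$,

$$
\mathbb E\bigl[(f-h)^2(x)\,\mathbf 1(x\notin\mathcal O_1)\bigr]\lesssim_p\Psi(x)\left[\Bigl(\frac{\min(R^2,64j_0)}\mu\Bigr)^{2p+2}+\mathbf 1\bigl(r(x)>2\sqrt{j_0}\bigr)\right].
$$

Suppose that $x\notin\mathcal O_0$ and $r(x)>2\sqrt j$, where $1\le j\le j_0$. The closed ball of radius $2\sqrt j$ around $x$ then has mass at most $\varepsilon^2\le e^{-j}$, so $x\in U_j$. Split the integral at the radii $2\sqrt j$ and apply Lemma 11, using $\Psi\le\|f\|^2$ where $r\le2$. This gives

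$$
\mathbb E\|Qf\|^2_{L^2(P)}\lesssim_p\Bigl(\mu^{-2p-2}\sum_{j\ge0}(j+1)^{2p+2}e^{-j}+e^{-j_0}\Bigr)\|f\|^2\lesssim_p\varepsilon^2\|f\|^2. \tag{6}
$$

**Step 5: all functions at once.** The projection $Q$ is a direct sum of independent projections $Q_s$, one for each block. For $\gamma\in\Gamma$, put $M_{s,\gamma}=\iota_{K_\gamma}^*Q_s\iota_{K_\gamma}$. This operator is positive semidefinite. Since $K_\gamma(x,x)=1$, its trace is at most the mass of the block, and hence at most $1/L$. By independence, in Hilbert–Schmidt norm,

$$
\mathbb E\Bigl\|\sum_s(M_{s,\gamma}-\mathbb EM_{s,\gamma})\Bigr\|_{HS}^2\le\sum_s\mathbb E\|M_{s,\gamma}\|_{HS}^2\le\frac1L .
$$

By (6), $\|\sum_s\mathbb EM_{s,\gamma}\|\lesssim_p\varepsilon^2$. Therefore

$$
\mathbb E\max_{\gamma\in\Gamma}\mathcal R(K_\gamma)\le O_p(\varepsilon^2)+\sqrt{|\Gamma|/L}\lesssim_p\varepsilon^2 .
$$

By Markov's inequality and (5), some realization has both $\max_{\gamma\in\Gamma}\mathcal R(K_\gamma)\lesssim_p\varepsilon^2$ and $P(\mathcal O_1)\le\varepsilon^2/2$. Together with (4), this proves the theorem. $\square$

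### B.2 Proof of Theorem 6

As observed in [8], problem (1) with $\lambda=1$ is a linear SVM in $\tilde w=(w,w_1-w,\dots,w_k-w)$. Its feature vectors have norm 2.

For a convex $\ell$-Lipschitz loss, the minimizer of average training loss plus $\theta\|\tilde w\|^2$ has expected risk at most $\mathrm{risk}(\tilde w^*)+\theta\|\tilde w^*\|^2+2\ell^2/(\theta n)$, for any $\tilde w^*$ independent of the sample [19, Corollary 13.8]. Here $\ell=2$ and $\theta=1/(2Cn)$. So, conditionally on the Gaussian vectors,

$$
\mathbb E\,\mathrm{hinge}(\hat h)\le\mathrm{hinge}(\tilde w^*)+\frac{\|\tilde w^*\|^2}{2Cn}+16C. \tag{7}
$$

If $k$ is bounded in terms of $\gamma$, the constant predictor $b$ is a sufficient comparator. Otherwise, rescale the data and apply Lemma 13 with $N=k$, $p=1$ and $\rho=\sqrt{2\gamma}$. The event $\mathcal E$ always holds. The comparator $q_{J,\rho}+b$ therefore has expected hinge risk at most $\mathrm{hinge}(f+b)+O_\gamma(B/\log k)$.

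In the original coordinates its local weights are $w_l=w(\zeta_l)$, where

$$
w(\zeta)=e^{-\gamma}\operatorname{Re}\Bigl(\sqrt{2\gamma}\,\nabla F_0(\zeta),\ F_0(\zeta)-\zeta\cdot\nabla F_0(\zeta)\Bigr)+(0,b).
$$

Each $\zeta_l$ has the law of $sW$ with $s=2\sqrt\gamma/\mu\le1/2$. Take the global weight to be $w(0)$, which has norm $O(B)$. Let $F^{(j)}$ be the homogeneous part of $F_0$ of degree $j$. Orthogonality of monomials gives

$$
\mathbb E\|w_l-w(0)\|^2\le\sum_{j\ge2}\bigl(2\gamma js^{2j-2}+(j-1)^2s^{2j}\bigr)\|F^{(j)}\|^2\lesssim_\gamma\frac{B^2}{\log k}.
$$

Hence $\mathbb E\|\tilde w^*\|^2\lesssim_\gamma B^2k/\log k$. Substituting this and the value of $C$ in (7) completes the proof. $\square$

## C Proofs for Section 4

By Appendix A, a homogeneous polynomial $\sum_{|\alpha|=j}c_\alpha x^\alpha$ agrees on the unit sphere with a function whose squared kernel norm is

$$
e^{2\gamma}(2\gamma)^{-j}\sum_\alpha\alpha!\,c_\alpha^2. \tag{8}
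$$

We use two concentration facts [14]. An $\ell$-Lipschitz function of independent uniform points on $S^{D-1}$ is subgaussian about its mean, with variance parameter $O(\ell^2/D)$. A convex $\ell$-Lipschitz function of independent signs is subgaussian about its mean, with variance parameter $O(\ell^2)$. Below, $\Pi_V$ denotes orthogonal projection onto $V$.

### C.1 Proof of Theorem 7

Let $q=p+1$ and $x=(u_1,\dots,u_q)/\sqrt q$, where the $u_i$ are independent and uniform on $S^{D-1}$. The unit vector $\Phi(x)=u_1\otimes\dots\otimes u_q$ has $D^q$ coordinates. By (8), each coordinate has kernel norm $O_{p,\gamma}(1)$.

Approximate each coordinate by a clustered function of degree $p$, and collect these functions in a vector $h(x)$. On cell $l$, this vector lies in a fixed subspace $V_l$ of dimension at most $(qD+1)^p$, a bound on the number of monomials. Therefore

$$
\mathbb E\|\Phi-h\|^2\ge1-\mathbb E\max_l\|\Pi_{V_l}\Phi\|^2 .
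$$

Since $\mathbb E\Phi\Phi^\top=D^{-q}I$, each $\|\Pi_{V_l}\Phi\|$ has mean $O_p(D^{-1/2})$. It is also $\sqrt q$-Lipschitz in $(u_1,\dots,u_q)$. By concentration and a union bound, the expected maximum is $O_p(\log k/D)$. This is at most $1/2$ for a suitable $D=O_p(\log k)$. The average squared error per coordinate is then at least $D^{-q}/2$. Normalizing the coordinate functions proves the theorem. $\square$

### C.2 Proof of Theorem 8

Let $D$ be a power of two comparable to a large constant times $\log k$. Let $M=\lfloor D/1000\rfloor$, and let $a_1,\dots,a_M\in\{\pm1\}^D$ be distinct rows of a Hadamard matrix. Draw $u$ uniformly from $\{\pm1\}^D$ and, independently, $v$ uniformly from $S^{D-1}$. Writing $\circ$ for the coordinatewise product, put

$$
x=(u/\sqrt D,\,v)/\sqrt2,\qquad\xi_t=(a_t\circ u)\cdot v,\qquad y_t=\operatorname{sign}\xi_t .
$$

By (8), $\xi_t$ has kernel norm $O_\gamma(D)$. It has the law of $\sqrt D\,v_1$. Thus $\mathbb E\xi_t^2=1$, $\mathbb E|\xi_t|\ge\sqrt{2/\pi}$, and its density is at most $1/2$. In particular, $100\xi_t$ has hinge risk at most $0.01$.

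Let $\sigma_1,\dots,\sigma_M$ be the signs of any $M$ affine functions of $x$, and put $Y=\sum_t\sigma_t\xi_t$. We claim that, for an absolute $c>0$ and all $s\ge0$,

$$
\Pr\bigl(Y>M\sqrt{M/D}+s\sqrt M\bigr)\lesssim e^{-cs^2}. \tag{9}
$$

Let $V$ be the span of the $v$-parts of the $M$ weight vectors. Write $v=v'+v''$ with $v'=\Pi_Vv$. We bound three fluctuations.

First, condition on $u$ and $v'$. The signs $\sigma_t$ are then fixed, and $v''$ is uniform on a sphere of radius at most one in a space of dimension at least $D/2$. The vectors $a_t\circ u$ are orthogonal, so $\|\sum_t\sigma_ta_t\circ u\|=\sqrt{MD}$. Hence the contribution of $v''$ to $Y$ is centered and subgaussian with parameter $O(M)$.

Second, the contribution of $v'$ is at most $\sum_t|(a_t\circ u)\cdot\Pi_Vv|$. For fixed $u$ this is $\sqrt{MD}$-Lipschitz in $v$. It is therefore subgaussian with parameter $O(M)$ about a mean of at most

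$$
\psi(u)=D^{-1/2}\sum_t\|\Pi_V(a_t\circ u)\|.
$$

Third, $\psi$ is convex and $M/\sqrt D$-Lipschitz, and $\mathbb E\psi\le M\sqrt{M/D}$. So it too is subgaussian with parameter $O(M)$. A union bound over the three fluctuations proves (9).

Now fix a partition, and take one clustered affine function $h_t$ for each labeling. Each cell $l$ supplies $M$ affine functions. Extend them to all of space, and let $Y_l$ be the corresponding sum. By (9),

$$
\sum_t\mathbb E[\xi_t\operatorname{sign}h_t]\le\mathbb E\max_lY_l\le M\sqrt{M/D}+O\bigl(\sqrt{M\log k}\bigr)\le0.07M .
$$

On the other hand, Cauchy–Schwarz gives $\mathbb E[\xi_t\operatorname{sign}h_t]\ge0.79-2\sqrt{\mathrm{err}(h_t)}$. By Jensen's inequality, the average error is at least $0.36^2>1/8$. $\square$

### C.3 Proof of Theorem 9

Let $D=\lceil8\log(10k)\rceil$ and $r^2=1-1/(30D)$. Let $P_s$ be uniform on the sphere of radius $s$ in $\mathbb R^D$. The two classes are equally likely. Positive examples follow $P_r$, and negative examples follow $P_1$.

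The unit-norm function $K_\gamma(\cdot,0)$ is constant on each class, and its two values differ by at least $\gamma e^{-\gamma}/(30D)$. A multiple of norm $O_\gamma(D)$, plus an offset, therefore has zero hinge risk.

We claim that every convex set $S$ satisfies

$$
P_r(S)\ge0.9\,P_1(S)-e^{-D/8}. \tag{10}
$$

If $S$ misses the ball of radius $1/2$, it lies in a halfspace at distance $1/2$ from the origin. The standard cap bound then gives $P_1(S)\le e^{-D/8}$, and (10) holds.

Otherwise choose $x_0\in S$ with $\|x_0\|\le1/2$. For $s\in\{r,1\}$, the ray from $x_0$ in the unit direction $\omega$ meets the sphere of radius $s$ at distance

$$
\tau_s=\kappa_s-x_0\cdot\omega,\qquad\kappa_s=\sqrt{(x_0\cdot\omega)^2+s^2-\|x_0\|^2}.
$$

The cosine between this ray and the normal to the sphere is $\kappa_s/s$. So under $P_s$, the direction $\omega$ has density $\tau_s^{D-1}s^{2-D}/\kappa_s$ relative to the uniform distribution.

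We have $\tau_1\ge1/2$ and

$$
\tau_1-\tau_r=\frac{1-r^2}{\kappa_1+\kappa_r}\le\frac{2(1-r^2)}{\sqrt3}.
$$

Thus $\tau_r/\tau_1\ge1-1/(10D)$. The other two factors increase when $s$ decreases, so the density for $s=r$ is at least $0.9$ times the density for $s=1$. By convexity, if the outer point on a ray belongs to $S$, then so does the inner point. This proves (10).

The region that a clustered affine function labels negative is a disjoint union of at most $k$ convex sets. Let $a$ be its $P_1$-mass. By (10), the error is at least

$$
\tfrac12\bigl(1-a+0.9a-ke^{-D/8}\bigr)\ge0.4.\qquad\square
$$

### C.4 Proof of Theorem 10

On the unit sphere, minimizing the K-means cost is the same as maximizing the *gain* $\mathbb E\|\mathbb E[x\mid J]\|^2$, which lies in $[0,1]$.

**Part (a).** Put $\delta=1/\lfloor\log_2k\rfloor$. By pigeonhole, there is a power of two $k'\le k/2$ such that doubling the number of cells raises the optimal gain by at most $\delta$. Take an optimal $k'$-means partition, with centroids $c_J$, and put $z=x-c_J$.

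For a unit vector $e$, split every cell by $s=\operatorname{sign}(e\cdot z)$. This raises the gain by

$$
\mathbb E\|\mathbb E[z\mid J,s]\|^2\ge(\mathbb E|e\cdot z|)^2 .
$$

Hence $\mathbb E|e\cdot z|\le\sqrt\delta$. For any matrix $T$ and an independent standard Gaussian vector $g$, it follows that

$$
\mathbb E\|Tz\|=\sqrt{\pi/2}\;\mathbb E|(T^\top g)\cdot z|\le\sqrt{\pi\delta/2}\,\|T\|_F .
$$

By Appendix A, $f$ agrees on the sphere with $\tilde f(x)=\sum_ja_j\langle T_j,x^{\otimes j}\rangle$. Here $a_j^2=e^{-2\gamma}(2\gamma)^j/j!$, the tensors $T_j$ are symmetric, and $\sum_j\|T_j\|_F^2=\|f\|^2$. Since $\|c_J\|\le1$, replacing one tensor factor at a time gives

$$
|\langle T_j,x^{\otimes j}-c_J^{\otimes j}\rangle|\le j\|T_jz\|,
$$

where $T_j$ is viewed as a matrix acting on one index. Therefore

$$
\mathbb E|f(x)-\tilde f(c_J)|\le\sqrt{\pi\delta/2}\sum_jja_j\|T_j\|_F\le\sqrt{\pi\delta(\gamma+2\gamma^2)}\,\|f\|.
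$$

**Part (b).** The dataset has a tree component that attracts K-means and an independent component that carries the label.

*The dataset.* Let $D=\lfloor\log_2k\rfloor+1$. For $\omega,\omega'\in\{0,1\}^D$, let $\mathrm{lcp}(\omega,\omega')$ be the length of their longest common prefix. There are vectors $\phi(\omega)\in\mathbb R^{O(D^3)}$ with

$$
\|\phi(\omega)\|^2=\tfrac12,\qquad\bigl|2D\,\phi(\omega)\cdot\phi(\omega')-\mathrm{lcp}(\omega,\omega')\bigr|\le\tfrac1{400}. \tag{11}
$$

To obtain them, give each nonempty prefix its own orthonormal basis vector. Sum the $D$ vectors along $\omega$ and divide by $\sqrt{2D}$, which satisfies (11) with no error. The Johnson–Lindenstrauss lemma [12] preserves the inner products of $2^D$ such vectors to within $\eta$ in dimension $O(D/\eta^2)$. Take $\eta$ to be a small multiple of $1/D$ and renormalize. By (11), $\phi$ is injective.

Let $M=200D$. Draw $\omega\in\{0,1\}^D$, $y\in\{\pm1\}$ and $s\in\{\pm1\}^M$ uniformly and independently. Put $z=(s,0)/\sqrt{2M}$ if $y=1$, and $z=(0,s)/\sqrt{2M}$ if $y=-1$. The dataset consists of all the unit vectors $x=(\phi(\omega),z)$, which are equally likely. The label is

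$$
y=2\Bigl(\sum_{i\le M}z_i^2-\sum_{i>M}z_i^2\Bigr),
$$

and this has kernel norm $O_\gamma(\sqrt D)$ by (8).

*The deficit of a partition.* Fix $k'\le k$ and an optimal $k'$-means partition, with cell index $J$. Discard empty cells, and let $j=\lfloor\log_2k'\rfloor<D$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $J$. Write $P_l=\Pr(J=l)$ and $P_{l,v}=\Pr(J=l,\ \omega\text{ begins with }v)$. For $1\le t\le D$, put

$$
\pi_t=\Pr(\mathrm{lcp}(\omega,\omega')\ge t)=\sum_l\sum_{|v|=t}\frac{P_{l,v}^2}{P_l}.
$$

Since $P_{l,v}\le2^{-t}$, the deficits $\Delta_t=\min(1,k'2^{-t})-\pi_t$ are nonnegative. Let $\Delta=\sum_t\Delta_t$.

There is a partition into exactly $k'$ cells given by prefixes of length $j$ or $j+1$, and all its deficits vanish. The gain of any partition equals $\mathbb E[\phi(\omega)\cdot\phi(\omega')]+\mathbb E\|\mathbb E[z\mid J]\|^2$. Comparing the optimal partition with the prefix partition and using (11) gives

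$$
\Delta\le\tfrac1{200}+2D\,\mathbb E\|\mathbb E[z\mid J]\|^2. \tag{12}
$$

*The deficit is small.* For every vector $a$ we have $\mathbb Ee^{a\cdot z}\le e^{\|a\|^2/(4M)}$. Apply the variational formula for relative entropy in cell $l$ with $a=2M\,\mathbb E[z\mid J=l]$, and average over the cells. This bounds $M\,\mathbb E\|\mathbb E[z\mid J]\|^2$ by the mutual information $I(z;J)$.

Let $V$ and $V'$ be the first $j$ bits of $\omega$ and $\omega'$. The vector $z$ is independent of $V$, and $V,V'$ are independent given $J$. Writing $H$ for entropy,

$$
I(z;J)\le H(J\mid V)=H(J)-H(V)+H(V\mid J)\le\log2+H(V\mid V').
$$

Given $V'$, encode $V$ by writing $T=j-\mathrm{lcp}(V,V')$ in unary, followed by the last $T$ bits of $V$. This prefix code uses $2T+1$ bits, and $\mathbb ET=\sum_{t\le j}\Delta_t\le\Delta$. Thus $I(z;J)\le(2+2\Delta)\log2$. Substituting in (12) gives $\Delta\le0.005+0.014(1+\Delta)$, so $\Delta<0.02$.

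*The tree nearly determines the cell.* Let $\hat J$ be the most likely cell given the first $j+1$ bits of $\omega$. The largest entry of a probability vector is at least its sum of squares, so

$$
\Pr(J\ne\hat J)\le\sum_le_l,\qquad e_l=\sum_{|v|=j+1}P_{l,v}\bigl(1-2^{j+1}P_{l,v}\bigr)\in[0,P_l].
$$

The definition of the deficit gives $\Delta_{j+1}\ge\sum_l2^{-j-1}e_l/P_l$. Cells with $P_l\le2^{1-j}$ therefore contribute at most $4\Delta_{j+1}$ to $\sum_le_l$.

Larger cells exist only when $j\ge2$. In that case

$$
\Delta_j=\sum_l\Bigl(P_l-\sum_{|v|=j}\frac{P_{l,v}^2}{P_l}\Bigr).
$$

Every term is nonnegative, and the term of a larger cell is at least $P_l-2^{-j}\ge e_l/2$. These cells contribute at most $2\Delta_j$. Altogether, $\Pr(J\ne\hat J)\le4\Delta<0.08$.

*The error.* Take any clustered affine function, and consider the classifier that uses the piece indexed by $\hat J$ in place of $J$. Given $\omega$, it is a fixed halfspace classifier of $z$. Suppose that it predicts $y_0$ at $z=0$. It then predicts $y_0$ at one or both of $z$ and $-z$, for every $z$. Each class is symmetric under $z\mapsto-z$, so this classifier errs on at least half of the class $-y_0$. Its error is therefore at least $1/4$. The original function has error at least $1/4-0.08>1/6$. $\square$
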